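\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof of the Regret Bound for Regime Switching Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the multi-armed bandit whose rewards are driven by a hidden Markov chain. Zhou, Xiong, Chen and Gao proved that their SEEU algorithm has regret $O(T^{2/3}\sqrt{\log T})$ against the best policy for the known model. We give a short proof of this theorem under the same assumptions, with a smaller leading constant. The proof never compares the learner's belief with the true one, and it uses no stability property of the Bayesian filter. Instead, we evaluate the learner's policy at the actual hidden state. Optimality alone keeps these values bounded uniformly in the horizon, and one telescoping sum then controls the regret.
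\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, an agent repeatedly chooses one of $I$ arms and learns about their rewards only by pulling them. The classical theory keeps the reward distributions fixed. This is a poor description of, say, a market that moves between good and bad spells which affect every choice at once.

Zhou, Xiong, Chen and Gao \cite{Zhou} represent such spells by a hidden Markov chain. Their benchmark knows the model but cannot see the chain, so it solves a partially observable Markov decision process (POMDP). Their main theorem bounds the regret of the SEEU algorithm against this benchmark by $O(T^{2/3}\sqrt{\log T})$.

Apart from parameter estimation, their proof rests on two estimates. The first bounds the span of the bias function. It is derived from exponential forgetting of the filter, a Kantorovich contraction for the multi-step belief kernel, and the Lipschitz calculus of \cite{Hinderer}. The second, adapted from \cite{DeCastro}, bounds the distance between the beliefs computed under two different models.

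\textbf{Our Contribution.}
We simplify the proof in three respects.

First, we dispense with the belief error. The learner's belief is treated as the memory of a controller. Given that memory and the hidden state, a change of model alters only the law of the next reward and the next state. It therefore suffices to bound the controller's relative value at each hidden state. These values are bounded above, because no policy does much better than the optimal average reward. Their average under the belief is bounded below, because the controller is optimal for its own model. All weights in this average are bounded away from zero, so each value is bounded below as well (Proposition~\ref{prop:h}).

Second, we obtain the bias span from one application of convexity (Proposition~\ref{prop:span}). The bound has order $\epsilon^{-1}$ in place of $\epsilon^{-3}$, where $\epsilon$ is the smallest transition probability.

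Third, the regret decomposition has one martingale and one model-error term. Section~\ref{sec:analysis} contains the whole regret analysis. Besides the confidence regions, it uses only discounted dynamic programming, compactness and the Azuma--Hoeffding inequality. The confidence regions, which \cite{Zhou} imports from the literature, are verified in the appendix.

\textbf{Related Work.}
The later analyses that we have examined keep both estimates; see Table~\ref{tab}. Xiong et al.\ \cite{Xiong} extend the original argument to controlled chains. For general parameter sets, Jafarnia-Jahromi et al.\ \cite{JJN} assume both a bounded span and concentration of beliefs. Russo et al.\ \cite{RussoA} obtain $\tilde O(\sqrt T)$ regret with a known observation model, quoting the span bound of \cite{Zhou} and proving a belief error bound. Comparisons of filters also underlie the robustness bounds of \cite{Demirci} and the contextual bandit analysis of \cite{LiStoltz}. On the statistical side, \cite{RussoB} extends spectral estimation to data collected by belief-based policies.

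Several of our ingredients are classical. The use of convexity to bound relative values in a POMDP goes back to work on the average-cost optimality equation \cite{Platzman,FAM,HCA}. Proposition~\ref{prop:span} is a quantitative instance of that idea, combined with the vanishing discount method \cite{Ross}. The values of a policy at the hidden states are the $\alpha$-vectors of Smallwood and Sondik \cite{SS}. Changing the model one step at a time is the simulation lemma of Kearns and Singh \cite{KS}, and a finite-horizon version on latent trajectories appears in \cite{Lee}. The use of optimism and the episode count follow \cite{Jaksch,Zhou}. What we have not found in earlier work is the use of a horizon-free bound on these $\alpha$-vectors to replace belief error control.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Papers & Bias span & Belief error\\
\midrule
\cite{Zhou,Xiong} & $O(\epsilon^{-3})$, by Kantorovich contraction & Adapted from \cite{DeCastro}\\
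\cite{JJN} & Assumed & Assumed\\
\cite{RussoA} & Quoted from \cite{Zhou} & Bounded in a separate lemma\\
This paper & $O(\epsilon^{-1})$, by convexity & Not needed\\
\bottomrule
\end{tabular}
\caption{The two technical estimates in related regret analyses.}
\label{tab}
\end{table}

\section{MAB with a Hidden Regime}

\subsection{Problem Formulation}

There are $M$ hidden states and $I$ arms with Bernoulli rewards. A \emph{model} is a pair $\theta=(\mu,P)$, where $\mu\in[0,1]^{M\times I}$ and $P$ is an $M\times M$ stochastic matrix. Put $Q(1|m,i)=\mu_{m,i}$ and $Q(0|m,i)=1-\mu_{m,i}$. In period $t$ the hidden state is $M_t$, and the agent pulls $I_t$ and receives $R_t$. Conditionally on everything up to the choice of $I_t$,
\begin{equation}\label{eq:law}
(R_t,M_{t+1})\sim Q(\cdot|M_t,I_t)\otimes P(M_t,\cdot).
\end{equation}
The law of $M_1$ is arbitrary. A policy chooses arms from past arms and rewards, possibly at random. The true model satisfies the three assumptions of \cite{Zhou}.

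\begin{assumption}\label{a1} $P$ is nonsingular.\end{assumption}
\begin{assumption}\label{a2} The rows of $\mu$ are linearly independent.\end{assumption}
\begin{assumption}\label{a3} $\epsilon:=\min_{m,m'}P(m,m')>0$.\end{assumption}

Let $\rho^*(\theta)$ be the supremum of $\limsup_n n^{-1}\E\sum_{t\le n}R_t$ over policies and initial laws in the model $\theta$, and write $\rho^*$ for its value at the true model. The regret is
\[
\mathcal R_T:=T\rho^*-\sum_{t=1}^T R_t .
\]

\subsection{The Belief MDP}\label{sec:belief}

Let $\B$ be the simplex of laws on the hidden states. For $b\in\B$, put $p(r|b,i)=\sum_m b(m)Q(r|m,i)$. The Bayesian update is
\begin{equation}\label{eq:H}
H_\theta(b,i,r)=\sum_m\frac{b(m)Q(r|m,i)}{p(r|b,i)}\,P(m,\cdot),
\end{equation}
with $H_\theta(b,i,r):=bP$ if $p(r|b,i)=0$. In either case it is a mixture of the rows of $P$. The Bellman equation for a number $\rho$ and a bias function $v$ is
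\begin{equation}\label{eq:bellman}
\rho+v(b)=\max_i\sum_r p(r|b,i)\bigl[r+v(H_\theta(b,i,r))\bigr],\qquad b\in\B .
\end{equation}

Suppose $(\rho,v)$ is a solution with $v$ bounded. Let $M_1\sim b_1$ and $b_{t+1}=H_\theta(b_t,I_t,R_t)$, so that in the model $\theta$ the vector $b_t$ is the law of $M_t$ given the observed past. By \eqref{eq:bellman}, the variable $R_t-\rho+v(b_{t+1})-v(b_t)$ has nonpositive mean. Summing over $t$, we get for every policy
\begin{equation}\label{eq:verify}
\E\sum_{t=1}^n(R_t-\rho)\le v(b_1)-\E v(b_{n+1}),
\end{equation}
with equality if each $I_t$ attains the maximum in \eqref{eq:bellman} at $b_t$. In particular $\rho=\rho^*(\theta)\ge0$.

As in \cite{Zhou}, the bias function is obtained from the optimal discounted value $V_\beta$ by subtracting a constant and letting $\beta\uparrow1$. The value of a fixed history-dependent policy is linear in the initial law. Hence $V_\beta$, a supremum of linear functions, is convex, and so is the limit. We allow any bounded convex solution $v$, and call $\pi:\B\to\{1,\dots,I\}$ a \emph{Bellman policy} of $\theta$ if $\pi(b)$ attains the maximum in \eqref{eq:bellman} for every $b$. Ties may be broken arbitrarily. Existence is part of Proposition~\ref{prop:span}.

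\section{The SEEU Algorithm}

SEEU (Spectral Exploration and Exploitation with UCB) has parameters $\delta\in(0,1)$, an integer $\tau_1\ge3$, and $\tau_2>0$. Episode $k$ consists of $\tau_1$ exploration periods followed by $\lfloor\tau_2\sqrt k\rfloor$ exploitation periods. Set
\[
S=2I,\qquad \delta_k=\frac{\delta}{k^3},\qquad
w_k=\sqrt{\frac{\log\bigl(6(S^2+S)/\delta_k\bigr)}{k\tau_1}} .
\]

\subsection{Spectral Estimator}

During exploration the arms are uniformly random, so the arm--reward pairs form a hidden Markov model. Let $(\hat\mu_k,\hat P_k)$ be the spectral estimate \cite{AGHKT,Aziz} computed from the first $k$ exploration phases; the appendix recalls its definition. The confidence region is
\[
\mathcal C_k=\Bigl\{\text{models }(\mu',P'):\ \max_m\|\mu'(m,\cdot)-\hat\mu_k(m,\cdot)\|_2\le C_1w_k,\quad \|P'-\hat P_k\|_2\le C_2w_k\Bigr\}.
\]

\begin{proposition}\label{prop:spectral}
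Under Assumptions \ref{a1}--\ref{a3} there are constants $C_1,C_2,w_*>0$, depending only on the true model, with the following property. If $w_k\le w_*$, then with probability at least $1-\delta_k$ the region $\mathcal C_k$ contains the true model up to a relabeling of the hidden states.
\end{proposition}

\subsection{Exploration and Exploitation}

Algorithm~\ref{alg} restates the procedure of \cite{Zhou}. As in that paper, the optimization steps are carried out by an oracle.

\begin{algorithm}[h]
\caption{SEEU \cite{Zhou}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $b_1\in\B$, $\delta$, $\tau_1$, $\tau_2$
\FOR{$k=1,2,\dots$}
\STATE Pull independent, uniformly random arms for $\tau_1$ periods.
\STATE Compute $\mathcal C_k$ from the exploration phases so far.
\STATE Choose $\theta_k\in\mathcal C_k$ maximizing $\rho^*(\cdot)$, and a Bellman policy $\pi_k$ of $\theta_k$.
\STATE Set $b^k_1=b_1$ and run $b^k_{t+1}=H_{\theta_k}(b^k_t,I_t,R_t)$ through the history so far.
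\STATE For $\lfloor\tau_2\sqrt k\rfloor$ periods, pull $I_t=\pi_k(b^k_t)$ and continue this recursion.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Discussion}

\textbf{Confidence constants.}
SEEU is specified with constants $C_1,C_2$ for which the regions have the stated coverage, and our theorem holds for any such constants. The values in \cite{Zhou} are taken from \cite{Aziz}, which treats one uninterrupted trajectory. Since SEEU pools separate phases, the appendix proves Proposition~\ref{prop:spectral} for pooled data. We do not recompute the numerical values of the constants.

\textbf{Conventions.}
The estimator uses triples of consecutive observations that lie within one exploration phase, because a triple straddling two phases has a different law. If the objects in line 4 do not exist, for instance because $\mathcal C_k$ is empty, the agent may act arbitrarily in that exploitation phase.

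\section{Regret Bound}

Put
\[
G=1+\frac{8}{\epsilon^2},\qquad \bar C=2C_1+\sqrt M\,C_2,\qquad \bar w=\min\Bigl\{w_*,\frac{\epsilon}{2\bar C}\Bigr\}.
\]
Let $k_0$ be the least positive integer such that $w_k\le\bar w$ for all $k>k_0$, and let $T_0$ be the total length of the first $k_0$ episodes. Neither depends on $T$.

\begin{theorem}\label{thm}
Under Assumptions \ref{a1}--\ref{a3}, for every $T>T_0$, with probability at least $1-\frac54\delta$ Algorithm~\ref{alg} has regret
\[
\mathcal R_T\le C\,T^{2/3}\sqrt{\log\Bigl(\frac{3(S+1)}{\delta}T\Bigr)}+T_0\rho^*,
\]
where
\[
C=6G\bar C\,\tau_2^{1/3}\tau_1^{-1/2}+3\tau_2^{-2/3}(\tau_1\rho^*+G)+G .
\]
\end{theorem}

This contains Theorem 1 of \cite{Zhou}, which has probability $1-\frac72\delta$ and requires a large $\tau_1$. Since $w_k\le w_1$, we have $k_0=1$ as soon as $\tau_1\ge\bar w^{-2}\log(6(S^2+S)/\delta)$.

The expectation bound follows as usual. For $T>3(S+1)$ take $\delta=3(S+1)/T$. As $\mathcal R_T\le T\rho^*$ always,
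\[
\E\mathcal R_T\le CT^{2/3}\sqrt{2\log T}+\bigl(T_0+4(S+1)\bigr)\rho^* ,
\]
and for this choice of $\delta$ we have $T_0=O((\log T)^{3/2})$.

\begin{remark}[Size of the constant]
Let $M\ge2$ and $\delta\le2/7$. The constant in \cite{Zhou} is at least
\[
\tfrac{3}{\sqrt2}D\bar C\,\tau_2^{1/3}\tau_1^{-1/2}+3\tau_2^{-2/3}(\tau_1\rho^*+D)+D,
\]
where their span bound satisfies $D\ge54/\epsilon^3\ge12G$. For the same $C_1,C_2$, ours is therefore smaller term by term. For example, the factor multiplying $C_2$ drops from order $M^{3/2}\epsilon^{-6}$ to order $M^{1/2}\epsilon^{-2}$.
\end{remark}

\section{Analysis: Proof of Theorem \ref{thm}}\label{sec:analysis}

Let $\kappa=\epsilon/2$, so that $G=1+2/\kappa^2$, and let
\[
\B_\kappa=\{b\in\B:\ b(m)\ge\kappa\text{ for all }m\}.
\]
Call a model \emph{$\kappa$-positive} if all its transition probabilities are at least $\kappa$. By \eqref{eq:H}, the update of such a model takes values in $\B_\kappa$. Write $\spn f=\sup f-\inf f$. We prove two propositions and then the theorem.

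\begin{proposition}[Bias span]\label{prop:span}
For a $\kappa$-positive model, equation \eqref{eq:bellman} has a bounded convex solution $v$, and every such solution has $\spn v\le1/\kappa$.
\end{proposition}

\begin{proof}
Suppose that $u:\B\to\R$ is convex, $\sup u=0$, and
\begin{equation}\label{eq:u}
u(x)\le1+\sup_{y\in\B_\kappa}u(y)\qquad\text{for all }x\in\B .
\end{equation}
Fix $b\in\B$. Every $y\in\B_\kappa$ can be written as $\kappa b+(1-\kappa)z$ with $z\in\B$, so $u(y)\le\kappa u(b)$. Taking the supremum over $x$ in \eqref{eq:u} gives $0\le1+\kappa u(b)$. Thus $-1/\kappa\le u\le0$. Since $\rho\ge0$, equation \eqref{eq:bellman} implies \eqref{eq:u} for $u=v-\sup v$. This proves the span bound.

For existence, recall the discounted Bellman equation (see, e.g., \cite{Krish}):
\[
V_\beta(b)=\max_i\sum_rp(r|b,i)\bigl[r+\beta V_\beta(H_\theta(b,i,r))\bigr].
\]
As $V_\beta\ge0$, the convex function $u_\beta=V_\beta-\sup V_\beta$ also satisfies \eqref{eq:u}. With $\rho_\beta=(1-\beta)\sup V_\beta$, the pair $(\rho_\beta,u_\beta)$ solves \eqref{eq:bellman} with $\beta u_\beta$ on the right side. These pairs lie in the compact product space $[0,1]\times[-1/\kappa,0]^{\B}$, so they have a cluster point $(\rho,v)$ as $\beta\uparrow1$. Each instance of the equation, and each convexity inequality, involves finitely many coordinates and so passes to the limit.
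\end{proof}

Now fix a $\kappa$-positive model $\theta'$ and a Bellman policy $\pi$ of it, and put $\rho'=\rho^*(\theta')$. The \emph{controller} keeps a memory $b\in\B$. It pulls $\pi(b)$, sees the reward $r$, and replaces $b$ by $H_{\theta'}(b,\pi(b),r)$. Running it in the model $\theta'$, define
\[
h_n(m,b)=\E_{\theta'}\Bigl[\sum_{t=1}^n(R_t-\rho')\Bigm|M_1=m,\ \text{initial memory }b\Bigr],\qquad h_0=0 .
\]
For two models, let $d(\theta,\theta')$ be the largest total variation distance between their one-step laws \eqref{eq:law}, over all states and arms.

\begin{proposition}[Values at the hidden state]\label{prop:h}
Let $n\ge0$, let $m$ be a state, and let $b\in\B_\kappa$.
\begin{enumerate}
\item[(a)] We have $1/\kappa-2/\kappa^2\le h_n(m,b)\le1/\kappa$.
\item[(b)] The function
\[
\Delta(r,m')=\rho'-r+h_{n+1}(m,b)-h_n\bigl(m',H_{\theta'}(b,\pi(b),r)\bigr)
\]
has span at most $G$. If $(r,m')$ is drawn from the one-step law of any model $\theta$ at state $m$ and arm $\pi(b)$, its mean is at most $G\,d(\theta,\theta')$.
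\end{enumerate}
\end{proposition}

\begin{proof}
(a) The controller with initial memory $b$ is a policy. Apply \eqref{eq:verify} to it, with the point mass at $m$ as initial law. By Proposition~\ref{prop:span}, $h_n(m,b)\le1/\kappa$.

If instead $M_1\sim b$, the memory is the exact belief and \eqref{eq:verify} is an equality. Hence $\sum_jb(j)h_n(j,b)\ge-1/\kappa$, that is,
\[
\sum_jb(j)\Bigl(\frac1\kappa-h_n(j,b)\Bigr)\le\frac2\kappa .
\]
Every term is nonnegative and $b(m)\ge\kappa$, so $1/\kappa-h_n(m,b)\le2/\kappa^2$.

(b) The updated memory lies in $\B_\kappa$, so (a) gives $\spn\Delta\le1+2/\kappa^2=G$. Conditioning on the first step in the definition of $h_{n+1}$ shows that $\Delta$ has mean zero under $\theta'$. A change of law moves the mean by at most the span times the total variation distance.
\end{proof}

Run the controller in a model $\theta$ for $n$ periods, from a memory in $\B_\kappa$, and sum (b). The $h$ terms telescope, so the expected reward is at least $n(\rho'-G\,d(\theta,\theta'))-G$. Therefore
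\begin{equation}\label{eq:lip}
\rho^*(\theta)\ge\rho^*(\theta')-G\,d(\theta,\theta').
\end{equation}
In particular, $\rho^*(\cdot)$ is continuous on the $\kappa$-positive models.

\medskip\noindent\textbf{Proof of Theorem \ref{thm}.}
Fix $T>T_0$. Let $K$ be the number of episodes begun by time $T$, and let $E_k$ be the set of exploitation periods of episode $k$ up to time $T$. These are deterministic. Let $\F_t$ be generated by everything up to the choice of $I_t$, \emph{including the hidden states} $M_1,\dots,M_t$.

\medskip\noindent\emph{Step 1: The early episodes and the exploration phases.}
Each period contributes at most $\rho^*$ to the regret. So the first $k_0$ episodes and the exploration phases together contribute at most $(T_0+K\tau_1)\rho^*$.

\medskip\noindent\emph{Step 2: The exploitation phases.}
Call episode $k$ \emph{good} if $k>k_0$ and $\mathcal C_k$ contains a relabeling of the true model $\theta$. By Proposition~\ref{prop:spectral}, all episodes $k>k_0$ are good except with probability $\sum_{k\ge2}\delta/k^3\le\delta/4$.

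Whether episode $k$ is good, and a suitable relabeling, are determined before $E_k$ starts. Renaming the states inside the learner changes none of its pulls, so in a good episode we may assume $\theta\in\mathcal C_k$. Every $\theta'=(\mu',P')\in\mathcal C_k$ then satisfies
\begin{equation}\label{eq:d}
d(\theta,\theta')\le\max_{m,i}|\mu_{m,i}-\mu'_{m,i}|+\frac12\max_m\|P(m,\cdot)-P'(m,\cdot)\|_1\le\bar Cw_k\le\frac\epsilon2 .
\end{equation}
Thus $\mathcal C_k$ is a compact set of $\kappa$-positive models, and $\theta_k$ and $\pi_k$ exist. We have $\rho^k:=\rho^*(\theta_k)\ge\rho^*$. Also $b^k_t\in\B_\kappa$ for $t\in E_k$, since $b^k_t$ is an output of $H_{\theta_k}$.

For a good episode with $E_k=\{s,\dots,e-1\}$ nonempty, let $h^k_n$ be the functions $h_n$ of $(\theta_k,\pi_k)$, and put
\[
X_t=\rho^k-R_t+h^k_{e-t}(M_t,b^k_t)-h^k_{e-t-1}(M_{t+1},b^k_{t+1}),\qquad t\in E_k .
\]
Put $X_t=0$ in all other periods. By telescoping and Proposition~\ref{prop:h}(a), in a good episode
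\begin{equation}\label{eq:tel}
\sum_{t\in E_k}(\rho^*-R_t)\le\sum_{t\in E_k}(\rho^k-R_t)
=\sum_{t\in E_k}X_t-h^k_{e-s}(M_s,b^k_s)\le G+\sum_{t\in E_k}X_t .
\end{equation}
The variable $X_t$ is $\F_{t+1}$-measurable. By Proposition~\ref{prop:h}(b) and \eqref{eq:d}, given $\F_t$ it lies in an interval of length $G$, and $\E[X_t|\F_t]\le G\bar Cw_k$ for $t\in E_k$. The Azuma--Hoeffding inequality \cite{Azuma,Hoeffding} therefore gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:az}
\sum_{t=1}^TX_t\le\sum_{t=1}^T\E[X_t|\F_t]+G\sqrt{\frac T2\log\frac1\delta}
\le G\bar C\sum_{k=1}^K\tau_2\sqrt k\,w_k+G\sqrt{\frac T2\log\frac1\delta}.
\end{equation}

\medskip\noindent\emph{Step 3: Counting episodes and adding up.}
Episode $k$ lasts at least $\tau_2\sqrt k$ periods, so $T\ge\frac23\tau_2(K-1)^{3/2}$. Since $T>T_0\ge\tau_2$, this gives $K\le3(T/\tau_2)^{2/3}$. Let $\Lambda=\log(3(S+1)T/\delta)\ge1$. For $k\le K\le T$ we have $\sqrt k\,w_k\le\sqrt{3\Lambda/\tau_1}$. Combining Step 1 with \eqref{eq:tel} and \eqref{eq:az}, with probability at least $1-\frac54\delta$,
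\[
\mathcal R_T\le T_0\rho^*+K\Bigl(\tau_1\rho^*+G+G\bar C\tau_2\sqrt{3\Lambda/\tau_1}\Bigr)+G\sqrt{T\Lambda}
\le T_0\rho^*+CT^{2/3}\sqrt\Lambda .
\]
This completes the proof.\qed

\begin{remark}[Optimism can be dropped]\label{rem:ce}
By \eqref{eq:lip} with the roles exchanged and \eqref{eq:d}, in a good episode every $\theta_k\in\mathcal C_k$ has $\rho^*(\theta_k)\ge\rho^*-G\bar Cw_k$. Optimism entered only in the first inequality of \eqref{eq:tel}. So Theorem~\ref{thm} holds for an arbitrary choice of $\theta_k\in\mathcal C_k$, with the first term of $C$ doubled. The search for an optimistic model, whose tractability is left open in \cite{Zhou}, can thus be replaced by a convex feasibility problem. Planning in the chosen model is still required.
\end{remark}

\section{Conclusion and Open Questions}

The regret bound for SEEU follows from the accuracy of the estimated parameters, a convexity bound on the bias span, and a bound on the controller's values at the hidden states. The accuracy of the learner's belief does not have to be tracked.

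Two questions about the method remain. One is whether the order $\epsilon^{-2}$ in Proposition~\ref{prop:h} can be lowered to $\epsilon^{-1}$. The other is whether an equally short argument covers ergodic chains with some zero transition probabilities.

\begin{thebibliography}{99}

\bibitem{AGHKT} A.~Anandkumar, R.~Ge, D.~Hsu, S.~M. Kakade, and M.~Telgarsky. Tensor decompositions for learning latent variable models. \emph{Journal of Machine Learning Research}, 15:2773--2832, 2014.

\bibitem{Aziz} K.~Azizzadenesheli, A.~Lazaric, and A.~Anandkumar. Reinforcement learning of POMDPs using spectral methods. In \emph{Conference on Learning Theory}, 2016. arXiv:1602.07764.

\bibitem{Azuma} K.~Azuma. Weighted sums of certain dependent random variables. \emph{Tohoku Mathematical Journal}, 19(3):357--367, 1967.

\bibitem{DeCastro} Y.~De~Castro, E.~Gassiat, and S.~Le~Corff. Consistent estimation of the filtering and marginal smoothing distributions in nonparametric hidden Markov models. \emph{IEEE Transactions on Information Theory}, 63(8):4758--4777, 2017.

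\bibitem{Demirci} Y.~E. Demirci, A.~D. Kara, and S.~Y\"uksel. Sensitivity to information channel and model perturbations in partially observable stochastic control. arXiv:2508.10658, 2025.

\bibitem{FAM} E.~Fern\'andez-Gaucherand, A.~Arapostathis, and S.~I. Marcus. On the average cost optimality equation and the structure of optimal policies for partially observable Markov decision processes. \emph{Annals of Operations Research}, 29, 1991.

\bibitem{Hinderer} K.~Hinderer. Lipschitz continuity of value functions in Markovian decision processes. \emph{Mathematical Methods of Operations Research}, 62(1):3--22, 2005.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{HCA} S.-P. Hsu, D.-M. Chuang, and A.~Arapostathis. On the existence of stationary optimal policies for partially observed MDPs under the long-run average cost criterion. \emph{Systems \& Control Letters}, 55(2):165--173, 2006.

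\bibitem{JJN} M.~Jafarnia-Jahromi, R.~Jain, and A.~Nayyar. Online learning for unknown partially observable MDPs. arXiv:2102.12661, 2021.

\bibitem{Jaksch} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.

\bibitem{KS} M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49:209--232, 2002.

\bibitem{Krish} V.~Krishnamurthy. \emph{Partially Observed Markov Decision Processes}. Cambridge University Press, 2016.

\bibitem{Lee} J.~N. Lee, A.~Agarwal, C.~Dann, and T.~Zhang. Learning in POMDPs is sample-efficient with hindsight observability. arXiv:2301.13857, 2023.

\bibitem{LiStoltz} Z.~Li and G.~Stoltz. A direct approach for handling contextual bandits with latent state dynamics. arXiv:2604.08149, 2026.

\bibitem{Platzman} L.~K. Platzman. Optimal infinite-horizon undiscounted control of finite probabilistic systems. \emph{SIAM Journal on Control and Optimization}, 18(4):362--380, 1980.

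\bibitem{Ross} S.~M. Ross. Arbitrary state Markovian decision processes. \emph{Annals of Mathematical Statistics}, 39(6):2118--2122, 1968.

\bibitem{RussoA} A.~Russo, A.~M. Metelli, and M.~Restelli. Achieving $\widetilde{\mathcal O}(\sqrt T)$ regret in average-reward POMDPs with known observation models. In \emph{AISTATS}, PMLR 258:4168--4176, 2025.

\bibitem{RussoB} A.~Russo, A.~M. Metelli, and M.~Restelli. Spectral learning for infinite-horizon average-reward POMDPs. In \emph{Advances in Neural Information Processing Systems} 38, 2025.

\bibitem{SS} R.~D. Smallwood and E.~J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. \emph{Operations Research}, 21(5):1071--1088, 1973.

\bibitem{Xiong} Y.~Xiong, N.~Chen, X.~Gao, and X.~Zhou. Sublinear regret for learning POMDPs. arXiv:2107.03635, 2021.

\bibitem{Zhou} X.~Zhou, Y.~Xiong, N.~Chen, and X.~Gao. Regime switching bandits. arXiv:2001.09390, 2020.

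\end{thebibliography}

\appendix
\section{Proof of Proposition \ref{prop:spectral}}

This is the standard analysis of the spectral estimator \cite{AGHKT,Aziz}, with the concentration step written for pooled phases. It fills in a step that \cite{Zhou} handles by citation. We use one published result.

\medskip\noindent\textbf{Robust tensor power method} \cite[Theorem 5.1]{AGHKT}.
\emph{There are universal constants $c,c'>0$ with the following property. Let $u_1,\dots,u_M\in\R^M$ be orthonormal and let $\lambda_m>0$. Suppose a symmetric tensor is within $\xi\le c\lambda_{\min}/M$ of $\sum_m\lambda_mu_m^{\otimes3}$ in operator norm. Run the method on it with $\mathrm{poly}(M)\log(1/\gamma)$ restarts and at least $c'(\log M+\log\log(\lambda_{\max}/\xi))$ iterations. With probability at least $1-\gamma$, its output satisfies $\|\hat u_m-u_m\|_2\le8\xi/\lambda_m$ and $|\hat\lambda_m-\lambda_m|\le5\xi$ for all $m$, up to a permutation.}

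\medskip
Let $y_t\in\R^S$ be the indicator vector of $(I_t,R_t)$, and let $A((i,r),m)=Q(r|m,i)/I$. Let $\omega$ be the stationary law of $P$, whose entries are at least $\epsilon$, and let $\Omega=\mathrm{diag}(\omega)$. The matrices
\[
A_{-1}=A\Omega P\Omega^{-1},\qquad A_0=A,\qquad A_1=AP^\top=:B
\]
have rank $M$ by Assumptions \ref{a1} and \ref{a2}. In stationarity with uniform arms, $y_{t-1},y_t,y_{t+1}$ are independent given $M_t=m$, with means $A_{-1}e_m$, $A_0e_m$, $A_1e_m$. Their joint law and its two-way marginals are thus
\[
W=\sum_m\omega_m\,A_{-1}e_m\otimes A_0e_m\otimes A_1e_m,\qquad W_{j,l}=A_j\Omega A_l^\top\quad(j\ne l).
\]
Let $J$ be the set of periods $t$ such that $t-1,t,t+1$ lie in one of the first $k$ exploration phases. Then $|J|=k(\tau_1-2)\ge k\tau_1/3$. The estimator takes as input
\[
\hat W=\frac1{|J|}\sum_{t\in J}y_{t-1}\otimes y_t\otimes y_{t+1}.
\]

\noindent\emph{Step 1: Concentration of $\hat W$.}
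The set $J$ is deterministic and the arms do not affect the chain. So the law of $\hat W$ is unchanged if arms are drawn uniformly in all periods, and we assume this. Fix one entry, and let $f_t$ be that entry of $y_{t-1}\otimes y_t\otimes y_{t+1}-W$. Let $\mathcal H_s=\sigma(M_u,y_u:u\le s)$, with $\mathcal H_0$ trivial. By Assumption \ref{a3}, each transition contracts total variation by a factor $1-\epsilon$, so
\[
\bigl|\E[f_t|\mathcal H_s]\bigr|\le(1-\epsilon)^{t-s-2}\qquad(t\ge s+2).
\]
Hence $F=\sum_{t\in J}f_t$ has $|\E F|\le1/\epsilon$. The $s$-th increment of the martingale $\E[F|\mathcal H_s]$ is at most $c_s=\sum_{t\in J}g(t-s)$ in absolute value, where
\[
g(j)=0\ \ (j\le-2),\qquad g(j)=1\ \ (|j|\le1),\qquad g(j)=2(1-\epsilon)^{j-2}\ \ (j\ge2).
\]
Since $\sum_jg(j)\le5/\epsilon$, we have $\sum_sc_s^2\le(\max_sc_s)\sum_sc_s\le25|J|/\epsilon^2$. By Azuma's inequality and a union bound over the $S^3$ entries, with probability at least $1-\delta_k/2$,
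\begin{equation}\label{eq:W}
\|\hat W-W\|_\infty\le\frac1{\epsilon|J|}+\frac5\epsilon\sqrt{\frac{2\log(4S^3/\delta_k)}{|J|}}\le\frac{19\,w_k}{\epsilon}.
\end{equation}

\noindent\emph{Step 2: From $\hat W$ to the parameters.}
Assume \eqref{eq:W} and $w_k\le w_*$, with $w_*$ small enough in terms of the model. Constants in $O(\cdot)$ depend only on the model. Write $X^\dagger$ for the pseudoinverse of the best rank-$M$ approximation of $X$. This map is smooth, hence Lipschitz, near any matrix of rank $M$, because the $M$-th singular value is separated from the later ones. Likewise, on symmetric matrices near a positive semidefinite matrix of rank $M$, both $(X^\dagger)^{1/2}$ and the projector on the top $M$ eigenvectors are Lipschitz. The estimator has three stages.

(i) Apply $\hat W_{1,0}\hat W_{-1,0}^\dagger$ to the first index of $\hat W$ and $\hat W_{1,-1}\hat W_{0,-1}^\dagger$ to the second. Let $\hat Z_3$ be the result and $\hat Z_2$ its sum over the third index, and symmetrize both. At $W$ the two matrices equal $BA_{-1}^\dagger$ and $BA_0^\dagger$. So for $j=2,3$,
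\[
\hat Z_j=Z_j+O(w_k),\qquad Z_j:=\sum_m\omega_m(Be_m)^{\otimes j}.
\]

(ii) Let $\hat V$ hold the top $M$ orthonormal eigenvectors of $\hat Z_2$, and put $\hat U=(\hat Z_2^\dagger)^{1/2}\hat V$. The range of $Z_2$ has an orthonormal basis $V$ with $\hat V=V+O(w_k)$. Hence $\hat U=U+O(w_k)$ for $U=(Z_2^\dagger)^{1/2}V$, whose singular values do not depend on the choice of $V$. Since $U^\top Z_2U$ is the identity, the vectors $u_m=\sqrt{\omega_m}\,U^\top Be_m$ are orthonormal. With $\lambda_m=\omega_m^{-1/2}$,
\[
Z_3(U,U,U)=\sum_m\lambda_mu_m^{\otimes3},\qquad Be_m=\lambda_m(U^\top)^\dagger u_m .
\]
Run the tensor power method on $\hat Z_3(\hat U,\hat U,\hat U)$, with $\gamma=\delta_k/2$ and $\xi$ a sufficiently large constant multiple of $w_k$. Set $\hat Be_m=\hat\lambda_m(\hat U^\top)^\dagger\hat u_m$. By the quoted theorem, with probability at least $1-\delta_k/2$ we have $\hat B=B+O(w_k)$ after relabeling the states.

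(iii) Put\footnote{The formula for $\hat A$ is the inversion of equation (4) in \cite{Aziz}. The indices printed in line 5 of Algorithm 1 of \cite{Zhou} would return $A_{-1}$ instead of $A$, which we read as a misprint.}
\[
\hat A=\hat W_{0,-1}\hat W_{1,-1}^\dagger\hat B,\qquad \hat P_k=(\hat A^\dagger\hat B)^\top,\qquad \hat\mu_k(m,i)=I\,\hat A((i,1),m).
\]
At $(W,B)$ these formulas return $A$, $P$ and $\mu$, and they are Lipschitz nearby. So $\hat\mu_k=\mu+O(w_k)$ and $\hat P_k=P+O(w_k)$, with the same relabeling. The two failure probabilities add up to $\delta_k$.\qed

\end{document}
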